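# Limits of Higher-Order Policy-Gradient Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Baxter and Bartlett (2001) proposed extending their GPOMDP algorithm to estimate higher derivatives of the average reward of a partially observable Markov decision process (POMDP) from one sample path. We determine how far this can be taken, in worst-case mean squared error and along one parameter direction.

Suppose that the POMDP resets at rate $1/\tau$ (a Doeblin condition), the policy is analytic and suitably normalized, and the path has length $T$. We find the minimax error for the $k$th derivative to within a factor $O((k+\ln(T/\tau))^2)$ on either side. When each derivative is measured on the scale of its largest possible value, there is a sharp threshold in $k$: the error decays polynomially below it and is bounded away from zero above it. For large $\tau$ the threshold is asymptotic to $\ln(T/\tau)$. Observing the resets exactly doubles it, while choosing the controls adaptively does not move it.

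For fixed $k$, geometric mixing at rate $1/\tau$ and unit Fisher information, we show that the on-policy minimax error is asymptotic to $k!\,\sigma^2(\frac12\tau\ln T)^k/T$. Here $\sigma^2\le\coth(1/(2\tau))$ bounds the asymptotic variance of the rewards. We also show that the bias of the originally proposed Hessian estimator can diverge as its discount factor tends to one.

## 1. Introduction

A sample path generated by a stochastic policy carries information about nearby policies. Likelihood ratios turn this information into estimates of the gradient of the average reward, without a model and without access to the state. Differentiating again gives expressions for the Hessian and for all later derivatives. Formally, one path determines the whole Taylor series of the average reward.

A path of finite length can determine only part of that series. This paper identifies which part, and how accurately.

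### 1.1 A Brief History of Higher-Order Estimates

Likelihood-ratio estimates of derivatives are classical for regenerative processes (Reiman & Weiss, 1989; Glynn, 1990; Rubinstein & Shapiro, 1993). Series expansions of stationary rewards were studied by Cao (1998) and by Heidergott and Hordijk (2003).

GPOMDP (Baxter & Bartlett, 2001) dispenses with an identifiable recurrent state by discounting past likelihood ratios. Section 7.3 of that paper proposes an extension to derivatives of every order and gives a biased Hessian estimator, without analyzing its error. Later work on higher orders has mainly concerned the construction of estimators (Foerster et al., 2018; Tang et al., 2021). We use the observation of Tang et al. that such estimators can be obtained by differentiating off-policy value estimates.

The closest statistical result is that of Hu and Wager (2023). They estimate the value of a second policy in a mixing POMDP by importance weighting over a window of recent steps. They prove that the resulting rate is minimax, and separate it from the rate for regenerative MDPs. Our estimators differentiate windowed importance weights of this kind. Their lower bound concerns the value of one target policy. Ours requires a different construction, because the size of high derivatives is governed by complex values of the parameter.

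Exact constants accompanied by logarithmic factors are familiar from the estimation of analytic functions (Golubev & Levit, 1996). We know of no earlier minimax lower bound for higher derivatives of the average reward.

### 1.2 Our Contribution

For POMDPs with resets and normalized analytic policies, Theorem 4 gives the minimax error of the $k$th derivative up to factors polynomial in $k+\ln(T/\tau)$. Its constants are absolute. Theorem 5 locates the order at which estimation breaks down:
$$
\tfrac12\,\tau\,(1-e^{-2/\tau})\,\ln(T/\tau).
$$
This order doubles if the resets can be seen, which measures the cost of doing without a recurrent state. The upper bounds use one on-policy path. The lower bounds hold for every adaptive choice of controls, including finite-difference schemes.

For fixed $k$, Theorem 7 removes the polylogarithmic slack and gives the exact on-policy constant. It assumes only smoothness and geometric mixing under the current policy. Appendix A gives a four-state chain on which the Hessian estimator of Baxter and Bartlett reports a maximum at the global minimum.

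All lower bounds are worst-case statements. They use one two-control policy, and finite POMDPs whose size may grow with $k$, $\tau$ and $T$.

## 2. The Derivative Estimation Problem

A POMDP has finite sets of states, observations and controls. At step $t=1,2,\dots$, the state $X_t$ generates an observation $Y_t$. A control $U_t$ is drawn from $\mu(\theta,Y_t)$, and $X_{t+1}$ is drawn using the stochastic matrix $P(U_t)$. The reward is $r_t=r(X_{t+1})$, where $|r|\le1$. The initial state is arbitrary. Let $\mathcal F_t$ denote the full history through step $t$, including $X_{t+1}$.

The parameter $\theta$ is scalar, which covers directional derivatives. Its current value is $0$, and we suppose $\mu_u(0,y)>0$ for all $u,y$. Write $\eta(\theta)$ for the average reward and
$$
c_k=\eta^{(k)}(0)/k!,\qquad k\ge1.
$$
Fix $\tau\ge1$ and put
$$
\rho=e^{-1/\tau},\qquad d=1-\rho^2,\qquad R=\sqrt d/\rho,\qquad N=T/\tau .
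$$
Then $1+R^2=\rho^{-2}\le e^2$ and $1/(2\tau)\le1-\rho\le1/\tau$. We assume $N\ge3$. The letters $c$ and $C$ denote positive absolute constants.

**Assumption 1.** *There are a distribution $\nu$ and stochastic matrices $Q(u)$ such that $P(u)=(1-\rho)\mathbf 1\nu'+\rho\, Q(u)$ for every $u$.*

Equivalently, each step is independently a *reset* with probability $1-\rho$, and a reset draws the next state from $\nu$.

**Assumption 2.** *Each $\mu_u(\cdot,y)$ extends analytically to a neighbourhood of the disc $|z|\le R$, and on that disc*
$$
\sum_u\frac{|\mu_u(z,y)|^2}{\mu_u(0,y)}\le1+|z|^2 .
$$

The left side is $1+F_y|z|^2+O(|z|^3)$, where $F_y$ is the Fisher information of the policy at observation $y$. The assumption therefore fixes the scale of $\theta$. Policies affine in $\theta$ satisfy it whenever all $F_y\le1$. Any analytic policy with all $F_y<1$, such as a rescaled softmax, satisfies it for large enough $\tau$.

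An estimator knows the policy and $\tau$, and sees $(Y_t,U_t,r_t)_{t\le T}$ generated at $\theta=0$. We distinguish two cases by an index $\kappa$.

- $\kappa=2$: the resets are hidden, as they are for GPOMDP.
- $\kappa=1$: the estimator also sees the reset times, as regenerative methods do.

We measure errors in the normalized coefficient $a_k=R^kc_k$, and define
$$
\mathcal R_\kappa=\inf_{\hat a}\ \sup\ \mathbf E(\hat a-a_k)^2 .
$$
The supremum is over all POMDPs and policies satisfying Assumptions 1 and 2. The normalization is the natural one: Proposition 2 and inequality (7) below show that
$$
\frac1{8e}\le\sup|a_k|\le7k .
$$

## 3. Expanding the Average Reward

Define the likelihood ratios
$$
\ell_t(z)=\frac{\mu_{U_t}(z,Y_t)}{\mu_{U_t}(0,Y_t)},\qquad L_{t,m}(z)=\prod_{s=t-m+1}^{t}\ell_s(z),
$$
and let $e^{(k)}_{t,m}$ be the coefficient of $z^k$ in $L_{t,m}$. For $k=1$ this is the truncated eligibility trace.

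**Lemma 1.** *Under Assumptions 1 and 2, condition on $\mathcal F_{t-m}$ and on all reset times. Then $L_{t,m}(z)$ has mean one, and for $0<x\le R^2$ and $|z|^2=x$,*
$$
\mathbf E|L_{t,m}(z)|^2\le(1+x)^m,\qquad \mathbf E\big(e^{(k)}_{t,m}\big)^2\le x^{-k}(1+x)^m .
$$

*Proof.* Given the past and the reset times, each factor has mean one and second moment at most $1+x$. Successive conditioning gives the first two claims. Parseval's identity on the circle $|z|^2=x$ gives the third. ∎

Let $f_m(z)$ be the expectation of $r_tL_{t,m}(z)$ given that the last reset up to step $t$ occurred at step $t-m$. Let $f_{m,k}$ be its coefficient of $z^k$.

**Proposition 2.** *Under Assumptions 1 and 2, $\eta$ extends analytically to $|z|<R$, and $c_k=\sum_{m\ge0}(1-\rho)\rho^mf_{m,k}$. For $0<x\le R^2$ and integers $n\ge0$,*
$$
\sum_{m\ge n}(1-\rho)\rho^m|f_{m,k}|\le7k\,x^{-k/2}\big(\rho^2(1+x)\big)^{n/2}. \tag{1}
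$$
*In particular, $|a_k|\le7k$.*

*Proof.* For real $\theta$ near $0$, a change of measure shows that $f_m(\theta)$ is the expected reward $m$ steps after a reset under the policy $\mu(\theta,\cdot)$. Hence $\eta=\sum_m(1-\rho)\rho^mf_m$. By Lemma 1, $|f_m(z)|\le(1+|z|^2)^{m/2}$, so the series converges locally uniformly in $|z|<R$.

Put $x'=xk/(k+1)$. Lemma 1 gives
$$
|f_{m,k}|\le\sqrt e\,x^{-k/2}(1+x')^{m/2}.
$$
Also $\rho^2(1+x')\le1-d/(k+1)$, so $\rho\sqrt{1+x'}\le1-(1-\rho)/(2k+2)$. Summing the geometric series proves (1), since $\sqrt e\,(2k+2)\le7k$. For the last claim take $n=0$ and $x=R^2$. ∎

We also need a variance bound. Write $P$ for the state transition matrix at $\theta=0$, and consider the mixing condition
$$
\max_{i,j}\|P^n(i,\cdot)-P^n(j,\cdot)\|_{\rm TV}\le A\rho^n\qquad(n\ge0). \tag{2}
$$
Assumption 1 implies (2) with $A=1$.

**Lemma 3.** *Suppose (2) holds. Let $\Phi_t$ be a function of steps $t-n+1,\dots,t$, with $\mathbf E[\Phi_t^2\mid X_{t-n+1}]\le w$. Then the average of $T'$ consecutive $\Phi_t$ has variance at most $2w\,(n+A/(1-\rho))/T'$.*

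*Proof.* Covariances at lags below $n$ are at most $w$. If $t-s=n+g$ with $g\ge0$, then $\mathbf E[\Phi_t\mid\mathcal F_s]=(P^gG)(X_{s+1})$ for a function with $|G|\le\sqrt w$. By (2) this is within $A\rho^g\sqrt w$ of a constant, so the covariance is at most $A\rho^gw$. Sum over the lags. ∎

## 4. Estimating Derivatives of Arbitrary Order

Put
$$
n_\kappa=\frac{\tau\ln N}{\kappa},\qquad k_\kappa=d\,n_\kappa,\qquad \Lambda=k+\ln N .
$$
Thus $\rho^{\kappa n_\kappa}=1/N$ and $k_1=2k_2$. The ratio $k_2/\ln N$ lies in $[0.43,1)$ and tends to $1$ as $\tau\to\infty$.

Let $D(p\|q)$ be the relative entropy between Bernoulli distributions, and define
$$
W_\kappa=\begin{cases}
(1+1/\rho)^k/N&\text{if }\kappa=1\text{ and }k\le(1-\rho)n_1,\\
1&\text{if }k\ge k_\kappa,\\
\exp\{-n_\kappa D(k/n_\kappa\,\|\,d)\}&\text{otherwise.}
\end{cases}
$$

**Theorem 4.** *Over the class defined by Assumptions 1 and 2, for all $k\ge1$, $\tau\ge1$, $N\ge3$ and $\kappa\in\{1,2\}$,*
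$$
c\,\Lambda^{-2}\,W_\kappa\le\mathcal R_\kappa\le C\,\Lambda^2\,W_\kappa .
$$

**Theorem 5.** *In the same setting, let $0<\delta\le1/2$.*

1. *If $k\le(1-\delta)k_\kappa$, then $\mathcal R_\kappa\le C\,N^{-\delta^2/5}\ln^2N$.*
2. *If $k\ge(1+\delta)k_\kappa$, then $\mathcal R_\kappa\ge c\,\delta$.*

*The lower bounds in both theorems remain valid if the estimator chooses the controls adaptively. For $\kappa=1$ they remain valid if it also sees the state.*

For example, let $\tau,N\to\infty$ with $k/\ln N\to\alpha\in(0,1]$. With hidden resets the error is
$$
N^{-(1-\alpha+\alpha\ln\alpha)+o(1)}.
$$

Theorem 5 can also be read as a sample complexity. Let $k\to\infty$, and ask for an error that tends to zero subexponentially in $k$. The path length required satisfies $\ln N\sim\kappa k/(\tau d)$. On this scale, hiding the resets squares the number of mixing times that must be observed.

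Both proofs use a variational form of $W_\kappa$:
$$
W_\kappa=\min\Big\{(R^2/x)^k\big(\rho^2(1+x)\big)^{n_\kappa}\ :\ x>0,\ \ \rho^{\kappa-2}\le1+x\le\rho^{-2}\Big\}. \tag{3}
$$
To verify it, substitute $x=k/(m-k)$. The constraint becomes $m\in[k/d,\infty)$ for $\kappa=2$, and $m\in[k/d,\,k/(1-\rho)]$ for $\kappa=1$. Differentiation shows that the minimum is at the point $m_0$ of this interval nearest to $n_\kappa$. The three possible positions of $m_0$ give the three cases in the definition of $W_\kappa$.

Define the increasing function
$$
h(m)=\inf_{x>0}x^{-k}(1+x)^m=\frac{m^m}{k^k(m-k)^{m-k}},\qquad m\ge k.
$$
If $m_0>n_\kappa$, the minimizer in (3) has $\rho^2(1+x)=1$. If $m_0<n_\kappa$, it has $\rho^2(1+x)=\rho^\kappa$. Hence in every case
$$
W_\kappa=R^{2k}\,h(m_0)\,\rho^{2m_0}\min\Big\{1,\frac1{N\rho^{\kappa m_0}}\Big\},\qquad m_0\le\max\{n_\kappa,k/d\}\le2\tau\Lambda. \tag{4}
$$

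### 4.1 Proof of the Upper Bounds

Let $n=\lceil n_\kappa\rceil$ and let $x$ attain the minimum in (3). Define $\Phi_t$ as follows.

- With hidden resets, $\Phi_t=r_te^{(k)}_{t,n}$.
- With observed resets, $\Phi_t=r_te^{(k)}_{t,m}$ if the last reset was at step $t-m$ with $m<n$, and $\Phi_t=0$ otherwise.

The estimate $\hat a$ is $R^k$ times the average of $\Phi_n,\dots,\Phi_T$. This average has at least $T/2$ terms.

Condition on the last reset being at step $t-m$, where $m<n$. The factors $\ell_s$ with $s\le t-m$ have a product of mean one, independent of what follows the reset. So in both cases $\Phi_t$ has conditional mean $f_{m,k}$.

The event that the window contains no reset has probability $\rho^n$. By Lemma 1 its contribution to $\mathbf E\Phi_t$ has magnitude at most $\rho^nx^{-k/2}(1+x)^{n/2}$. Together with (1), this gives
$$
|\mathbf E\hat a-a_k|\le8k\sqrt{W_\kappa}.
$$

By Lemma 1, Lemma 3 applies for $\kappa=2$ with $w=x^{-k}(1+x)^n$. For $\kappa=1$ we have $\rho(1+x)\ge1$, and it applies with
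$$
w=\sum_{m<n}(1-\rho)\rho^mx^{-k}(1+x)^m\le\frac n\tau\,x^{-k}\big(\rho(1+x)\big)^n .
$$
Since $\rho^{-\kappa n}\le e^2N$ and $n\le2\tau\ln N$, both cases satisfy $R^{2k}w\le CNW_\kappa\ln N$. Lemma 3 now gives $\operatorname{Var}\hat a\le CW_\kappa\ln^2N$. This proves the upper bound in Theorem 4.

For part 1 of Theorem 5, take $x=(1-\delta)R^2$ in (3). This is admissible because $1/\rho-1\le R^2/2$. It gives
$$
W_\kappa\le(1-\delta)^{-(1-\delta)k_\kappa}e^{-\delta k_\kappa}\le e^{-\delta^2k_\kappa/2}\le N^{-\delta^2/5}.
$$
In this range $\Lambda\le3\ln N$, and the claim follows. ∎

### 4.2 A Hard Pair of POMDPs

The construction has one observation, controls $u=\pm1$, and the policy $\mu_u(\theta)=(1+u\theta)/2$, which satisfies Assumption 2. Rewards oscillate as a function of the sum of the controls since the last reset, but only when that reset is old. Frequent redrawing of the reward disguises the resets.

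Fix integers $M\ge m\ge k$, numbers $\lambda\ge2$ and $\varepsilon\in(0,1]$, and a sign $s$. Put
$$
p=\min\{1,\lambda(1-\rho)\},\qquad \phi=(1-\rho)/p\le1-1/e .
$$
Each step is independently a *refresh* with probability $p$. Each refresh is independently labelled a reset with probability $\phi$.

The state consists of an age $j$, the sum $S$ of the $j$ controls since the last reset, and a reward $\pm1$. It evolves as follows.

- At a reset, $j$ and $S$ become zero and the reward is redrawn uniformly.
- At any other refresh with $m\le j\le M$, called a *signal*, the reward is redrawn with mean $s\varepsilon\cos(\omega_jS-k\pi/2)$, where $\omega_j=\arcsin\sqrt{k/j}$.
- At the remaining refreshes the reward is redrawn uniformly. Between refreshes it is unchanged.

After each step that is not a reset, $j$ increases by one and $U_t$ is added to $S$. All pairs $(j,S)$ with $j>M$ are merged into one, and the process starts there. This is a finite POMDP satisfying Assumption 1.

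For a sum $S$ of $j$ controls we have $\mathbf E_\theta e^{\mathrm i\omega S}=(\cos\omega+\mathrm i\theta\sin\omega)^j$. The coefficient of $\theta^k$ in $\mathbf E_\theta\cos(\omega_jS-k\pi/2)$ is therefore
$$
b_j=\binom jk\sin^k\omega_j\,\cos^{j-k}\omega_j=\binom jk h(j)^{-1/2}\ge\sqrt{\frac{h(j)}{8k}}. \tag{5}
$$
The last step is the standard bound $\binom jk\ge h(j)/\sqrt{8k}$ (MacWilliams & Sloane, 1977, Chapter 10, Lemma 7).

In the stationary process, the most recent refresh is a non-reset with probability $1-\phi$. Independently, the age just before it equals $j\le M$ with probability $(1-\rho)\rho^j$. Hence
$$
a_k=s\varepsilon(1-\phi)R^k\sum_{j=m}^M(1-\rho)\rho^jb_j.
$$
We choose $M$ large enough that
$$
|a_k|\ge\frac{\varepsilon}{2e}\,R^k\sum_{j\ge m}(1-\rho)\rho^jb_j. \tag{6}
$$

The angle $\omega_j$ maximizes $\sin^k\omega\cos^{j-k}\omega$. Comparing it with $\omega=\arccos\rho$ gives
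$$
R^k(1-\rho)\rho^jb_j\ge\frac1{1+\rho}\binom jkd^{k+1}(1-d)^{j-k}.
$$
Apart from the factor $1/(1+\rho)$, this is the probability that the $(k+1)$th success in Bernoulli($d$) trials occurs at trial $j+1$. These probabilities sum over $j\ge m$ to $\Pr\{\mathrm{Bin}(m,d)\le k\}$. A binomial median is at most the ceiling of the mean, so
$$
|a_k|\ge\frac{\varepsilon}{8e}\qquad\text{when }m=\lfloor k/d\rfloor. \tag{7}
$$

**Lemma 6.** *Put $q=\rho$ if $\kappa=1$, and $q=1-p+p(1-\phi)^2$ if $\kappa=2$. Then $q\le\rho^{\kappa-e^2/\lambda}$. If*
$$
\varepsilon^2=\frac1{8\lambda(1+Nq^m)},
$$
*then every estimator, with any adaptive choice of controls, has mean squared error at least $a_k^2/2$ for one of the signs $s$.*

*Proof.* For $\kappa=2$,
$$
q=\rho^2+(1-\rho)^2(1/p-1)\le\rho^2+\frac{1-\rho}{\lambda}\le\rho^2\Big(1+\frac{e^2}{\tau\lambda}\Big).
$$
This gives the first claim, which is immediate for $\kappa=1$.

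For the second claim we use the second-moment method for mixtures (Ingster & Suslina, 2003). Let $\mathbb P_s$ be the joint law of the estimator's data, its internal randomness and the refresh times. Let $\mathbb P_0$ be the corresponding law when every redraw is uniform. Given the reset labels, the likelihood ratio is
$$
\prod_{t\in\Sigma}(1+s\varepsilon g_tr_t).
$$
Here $\Sigma$ is the set of signal times, and $g_t\in[-1,1]$ is determined by the labels and the earlier controls.

Suppose the resets are hidden. Under $\mathbb P_0$ and given the refresh times, the labels are independent of the data. So $d\mathbb P_s/d\mathbb P_0$ is the average of this product over the labels. Its square is an average over two conditionally independent labellings, with signal sets $\Sigma$ and $\Sigma'$. If the resets are observed, the same description holds with two identical labellings. In either case, $q\le\rho$ is the probability that a step is a reset in neither labelling.

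Under $\mathbb P_0$, each redrawn reward is a fair sign independent of the past, however the controls are chosen. Successive conditioning gives
$$
\mathbf E_0\Big(\frac{d\mathbb P_s}{d\mathbb P_0}\Big)^2\le\mathbf E(1+\varepsilon^2)^{|\Sigma\cap\Sigma'|}=\sum_{I\subseteq\{1,\dots,T\}}\varepsilon^{2|I|}\Pr\{I\subseteq\Sigma\cap\Sigma'\}.
$$
Let $I=\{t_1<\dots<t_l\}$. For $I\subseteq\Sigma\cap\Sigma'$, each $t_i$ must be a refresh preceded by $m$ steps that are resets in neither labelling. The probability is therefore at most
$$
pq^m\prod_{i=2}^lp\,q^{\min\{m,\;t_i-t_{i-1}-1\}}.
$$
Sum over $t_l,t_{l-1},\dots,t_1$ in turn. Each sum contributes a factor of at most
$$
p\Big(Tq^m+\frac1{1-q}\Big)\le\lambda(Nq^m+1).
$$
Thus $\chi^2(\mathbb P_s\|\mathbb P_0)\le\sum_{l\ge1}8^{-l}=1/7$, and $\|\mathbb P_+-\mathbb P_-\|_{\rm TV}\le7^{-1/2}<1/2$.

Finally, $(\hat a-a_k)^2+(\hat a+a_k)^2\ge2a_k^2$. Integrating against $\min(\mathbb P_+,\mathbb P_-)$ shows that the two errors sum to at least $a_k^2$. ∎

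For $\kappa=1$ the state is a function of the data, so revealing it changes nothing.

### 4.3 Proof of the Lower Bounds

For Theorem 4, take $m=\lceil m_0\rceil$ and $\lambda=2+m/\tau\le5\Lambda$. Then $q^m\le C\rho^{\kappa m}$, so the amplitude in Lemma 6 satisfies
$$
\varepsilon^2\ge\frac c\Lambda\min\Big\{1,\frac1{N\rho^{\kappa m_0}}\Big\}.
$$
By (5), (6) and the monotonicity of $h$,
$$
a_k^2\ge\frac{c\,\varepsilon^2}{k}R^{2k}h(m_0)\rho^{2m_0}.
$$
Lemma 6 and (4) give $\mathcal R_\kappa\ge cW_\kappa/(k\Lambda)$, as required.

For part 2 of Theorem 5, take $m=\lfloor k/d\rfloor\ge(1+\delta)n_\kappa-1$ and $\lambda=2e^2/\delta$. Then $q\le\rho^{\kappa-\delta/2}$. Since $(\kappa-\delta/2)(1+\delta)\ge\kappa$, we have $Nq^m\le e^2$, and so $\varepsilon^2\ge c\delta$. Lemma 6 and (7) complete the proof. ∎

## 5. Estimating a Derivative of Fixed Order

For small $k$, the slack in Theorem 4 hides the power of $\ln T$ in the error. We now find that power and its constant. Neither resets nor analyticity are needed.

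**Assumption 3.** *The chain at $\theta=0$ satisfies (2), and $\lim_{T\to\infty}T^{-1}\operatorname{Var}\sum_{t\le T}r_t\le\sigma^2$. The policy is $k$ times continuously differentiable near $0$. For all $u$, $y$ and $1\le j\le k$, it satisfies $F_y\le1$ and $|\mu_u^{(j)}(0,y)|\le B\mu_u(0,y)$.*

**Theorem 7.** *Fix $k\ge1$, $\tau\ge1$, $A\ge3$, $B\ge1$ and $0<\sigma^2\le(1+\rho)/(1-\rho)$. As $T\to\infty$,*
$$
\inf_{\hat\eta_k}\ \sup\ \mathbf E\big(\hat\eta_k-\eta^{(k)}(0)\big)^2=(1+o(1))\,\frac{k!\,\sigma^2}{T}\Big(\frac{\tau\ln T}2\Big)^k .
$$
*The infimum is over estimators that see an on-policy path $(Y_t,U_t,r_t)_{t\le T}$. The supremum is over POMDPs and policies satisfying Assumption 3.*

For the Hessian, the optimal error is thus asymptotic to $\sigma^2\tau^2\ln^2T/(2T)$.

The following estimator attains the bound. Put
$$
n=\big\lceil\tau(\tfrac12\ln T+k\ln\ln T)\big\rceil,\qquad J=\lceil\sqrt n\,\rceil,\qquad \bar L_t=\frac1J\sum_{i=n+1}^{n+J}L_{t,i},
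$$
and form
$$
\hat\eta(\theta)=\frac{\sum_{t=n+J}^Tr_t\bar L_t(\theta)}{\sum_{t=n+J}^T\bar L_t(\theta)}. \tag{8}
$$
Return $\hat\eta^{(k)}(0)$, clipped to a fixed interval containing all values of $\eta^{(k)}(0)$ in the class. The denominator in (8) acts as a reward baseline that varies with $\theta$.

*Proof.* See Appendix B. ∎

## 6. Conclusion

Under a reset condition with large $\tau$, a path of length $T$ determines about $\ln(T/\tau)$ normalized Taylor coefficients of the average reward in the worst case. Observing the resets doubles that number, and experimenting with the controls does not increase it. At each fixed order, differentiating a self-normalized importance-sampling estimate attains the exact on-policy minimax constant.

Two questions remain. One is the location of the threshold under condition (2) alone. The other is the optimal dependence on the number of parameters when a whole derivative tensor is wanted.

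## Appendix A. A Simple Example of Failure of the Discounted Hessian Estimate

For a parameterized Markov chain, let $\psi_t=p'/p$ and $\chi_t=p''/p$, where $p$ is the probability of the transition made at step $t$. The estimator in Section 7.3 of Baxter and Bartlett (2001) uses the traces
$$
z_t=\beta z_{t-1}+\psi_t,\qquad Z_t=\beta Z_{t-1}+\chi_t-\psi_t^2,
$$
and returns the time average of $r_t(Z_t+z_t^2)$.

Let the $U_t$ be independent signs with mean $\tanh\theta$. Take the state to be the last two signs, with reward $r_t=(1+U_tU_{t-1})/2$. Then $\eta(\theta)=(1+\tanh^2\theta)/2$. Its global minimum is at $0$, where $\eta''(0)=1$.

At $\theta=0$ we have $\psi_t=U_t$ and $\chi_t=0$. The traces forget their initial values geometrically, and in the stationary process
$$
Z_t=-\frac1{1-\beta},\qquad \mathbf Ez_t^2=\frac1{1-\beta^2},\qquad \mathbf E[U_tU_{t-1}z_t^2]=2\beta .
$$
By the ergodic theorem, the estimate converges almost surely to
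$$
\beta-\frac{\beta}{2(1-\beta^2)}.
$$
This is negative for $\beta>1/\sqrt2$ and tends to $-\infty$ as $\beta\to1$, although the chain mixes in two steps.

The cause is that $\psi_{t-j}^2$ has weight $-\beta^j$ in $Z_t$ but weight $\beta^{2j}$ in $z_t^2$. Consequently $Z_t+z_t^2$ has a large nonzero mean, which multiplies the mean reward. The coefficients $e^{(k)}_{t,m}$ used in this paper have mean zero.

## Appendix B. Proof of Theorem 7

Implied constants may depend on $k,\tau,A,B$, and are uniform over the class. We work with $c_k$, for which the claimed error is $(1+o(1))\,\sigma^2(\frac12\tau\ln T)^k/(k!\,T)$. Functions of $\theta$ are expanded to order $k$ at $0$.

### B.1 The Upper Bound

**Moments of the traces.** Extend a window forwards by one step. The change in its $j$th coefficient is $\sum_{i=1}^j\psi^{(i)}e^{(j-i)}$, where the $\psi^{(i)}$ are the coefficients of the new factor and the $e^{(j-i)}$ are those of the old window. The $\psi^{(i)}$ are bounded by $B$ and have conditional mean zero, and $\psi^{(1)}$ has conditional second moment at most one. Orthogonality of martingale differences and induction on $j$ give
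$$
\mathbf E\big[(e^{(j)}_{t,m})^2\mid\mathcal F_{t-m}\big]\le m^j/j!+O(m^{j-1/2}). \tag{9}
$$

Applying (9) successively to two adjacent windows gives the following *extension bound*. If at most $J$ steps are added at either end of a window of length $O(n)$, its $j$th coefficient changes by $O(\sqrt{Jn^{j-1}})$ in $L^2$. This also holds conditionally on the history before the enlarged window.

**A decomposition.** Let $P_\theta$ be the state transition matrix, let $\pi_\theta$ be its stationary distribution, and put
$$
V_\theta=\sum_{i\ge1}\big(P_\theta^ir-\eta(\theta)\mathbf 1\big).
$$
By (2), the inverse of $I-P+\mathbf 1\pi_0'$ has uniformly bounded row-sum norm. Differentiating the balance and Poisson equations then bounds the coefficients of $\pi_\theta$ in $\ell^1$, those of $V_\theta$ in $\ell^\infty$, and those of $\eta$.

The Poisson equation also shows that
$$
D_t(\theta)=\big(r_t-\eta(\theta)+V_\theta(X_{t+1})\big)\ell_t(\theta)-V_\theta(X_t)
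$$
has mean zero given $\mathcal F_{t-1}$. Its coefficients are bounded. The stationary second moment of $D_t(0)$ is the asymptotic variance of the rewards.

Put $L_t^-=J^{-1}\sum_{i=n}^{n+J-1}L_{t,i}$, so that $\bar L_t=\ell_tL^-_{t-1}$. Then
$$
\begin{aligned}
(r_t-\eta(\theta))\bar L_t={}&D_tL^-_{t-1}+\big[V_\theta(X_t)L^-_{t-1}-V_\theta(X_{t+1})L^-_t\big]\\
&+J^{-1}V_\theta(X_{t+1})\,(L_{t,n}-L_{t,n+J}).
\end{aligned}\tag{10}
$$
Let $G(\theta)$ be the average of the left side over $n+J\le t\le T$, with coefficients $G_j$. We bound the contributions of the three terms to $G_j$.

**The first term** is a martingale difference. By the extension bound, its $j$th coefficient differs from $D_t(0)\,e^{(j)}_{t-1-J,\,n-J}$ by $o(n^{j/2})$ in $L^2$. By (2),
$$
\mathbf E[D_t(0)^2\mid\mathcal F_{t-1-J}]\le\sigma^2+O(\rho^J).
$$
By (9), its contribution has second moment at most $(\sigma^2+o(1))\,n^j/(j!\,T)$.

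**The second term** telescopes, and contributes $O(n^{j/2}/T)$ in $L^2$.

**The third term** has a $j$th coefficient with conditional second moment $O(n^{j-1}/J)$, by the extension bound. By Lemma 3, its average has variance $O(n^j/(JT))$. Its stationary mean is the $j$th coefficient of
$$
J^{-1}(\pi_0-\pi_\theta)'\,(P_\theta^n-P_\theta^{n+J})\,V_\theta .
$$
Expanding gives $O(n^{k-1})$ products. Each starts with a vector whose entries sum to zero, and contains at most $k-1$ matrix factors other than $P$. Every factor preserves zero-sum row vectors, and by (2) a block $P^g$ multiplies their $\ell^1$ norm by at most $A\rho^g$. The stationary mean is therefore $O(n^{k-1}\rho^n)=o(T^{-1/2})$. A nonstationary start changes the mean of the average by $O(n^{k/2}/T)$.

Combining the three terms gives
$$
\mathbf EG_j^2\le(\sigma^2+o(1))\frac{n^j}{j!\,T},\qquad 0\le j\le k. \tag{11}
$$

**The denominator.** Let $K(\theta)$ be the average of the $\bar L_t$, with coefficients $K_j$. Then $K_0=1$ and $\hat\eta-\eta=G/K$.

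For $j\ge1$, the $j$th coefficient of $\bar L_t$ is $O(n^k)$ and has mean zero given $\mathcal F_{t-n-J}$. Apply Azuma's inequality to each residue class of $t$ modulo $n+J$. It shows that $\max_{1\le j\le k}|K_j|\le T^{-1/4}$ outside an event of probability $o(1/T)$.

Clipping makes that event negligible, and never increases the error. Off the event, the $k$th coefficient of $G/K$ is
$$
G_k+O(T^{-1/4})\sum_{j<k}|G_j|.
$$
The upper bound follows from (11) and $n\sim\frac12\tau\ln T$.

### B.2 The Lower Bound

Fix $\delta\in(0,1)$ and $H>0$. Choose $\alpha\in(0,\rho)$ and $\bar r\in(0,1]$ such that
$$
\bar r^2\,\frac{1+\alpha}{1-\alpha}=(1-\delta)\sigma^2 .
$$
Implied constants may now depend on these choices too. Use the policy of Section 4.2, and put $m=\lfloor\frac12(1-\delta)\tau\ln T\rfloor$ and $w=(1-\rho)\rho^m$. Then $w\sqrt T\to\infty$.

Let $E$ be the $k$th elementary symmetric polynomial in $m$ fair signs, divided by $\binom mk^{1/2}$. Then $\mathbf EE^2=1$, and Bonami's inequality gives $\mathbf EE^4\le9^k$ (O'Donnell, 2014, Chapter 9). Put
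$$
b=3^k/\sqrt\delta,\qquad f=b^{-1}E\,\mathbf 1\{|E|\le b\},\qquad \gamma=\mathbf E\big[E^2\mathbf 1\{|E|\le b\}\big]\ge1-\delta .
$$
Then $|f|\le1$ and $\mathbf Ef^2=\gamma/b^2$. The coefficient of $\theta^k$ in $\mathbf E_\theta f$ is $\binom mk^{1/2}\gamma/b$.

**The POMDPs.** A hidden clock restarts independently at each step with probability $1-\rho$. Call $t\ge m+2$ a signal time if the last restart before step $t$ was at step $t-m-1$. This has probability $w$. Write $f_t=f(U_{t-m},\dots,U_{t-1})$.

For $|\vartheta|\le H$, let $\varepsilon=\vartheta/(w\sqrt T)$, which tends to zero. The reward is $\bar r\xi_t$, where $\xi_t=\pm1$ has conditional mean
$$
\alpha\xi_{t-1}+\varepsilon f_t\mathbf 1\{t\text{ is a signal time}\}.
$$
The state records the last sign, the age of the clock capped at $m+1$, and the controls since the last restart while the age is at most $m$. The age starts at its cap. Taking stationary expectations gives $\eta(\theta)=\bar r\varepsilon w\,\mathbf E_\theta f/(1-\alpha)$, so
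$$
c_k=\vartheta\cdot\frac{\bar r\,\gamma\,\binom mk^{1/2}}{(1-\alpha)\,b\,\sqrt T}. \tag{12}
$$

**Checking Assumption 3.** Run two copies with the same controls and restarts, and couple their signs maximally. After $i$ steps their clock components differ with probability at most $\rho^i$. The probability $p_i$ that their signs differ satisfies $p_i\le\alpha p_{i-1}+|\varepsilon|\rho^{i-1}$. Hence $p_i\le2\rho^i$ for large $T$, and (2) holds with $A=3$.

Moreover, $(1-\alpha)\sum_t\xi_t$ is the sum of three terms: a martingale with conditional variances $1-\alpha^2+O(|\varepsilon|)$, a term of standard deviation $O(|\varepsilon|)$ times the square root of the path length, and a bounded term. The asymptotic variance of the rewards is therefore $(1-\delta)\sigma^2+o(1)$, which is at most $\sigma^2$ for large $T$.

**An equivalent experiment.** Put $\zeta_t=\xi_t/(1+\alpha\xi_t\xi_{t-1})$. At $\vartheta=0$, this has conditional mean zero and constant conditional variance $1/(1-\alpha^2)$. The products $\prod_{t\in I}f_t\zeta_t$ for different sets $I$ are thus orthogonal.

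Call $I\subseteq\{m+2,\dots,T\}$ *separated* if its elements are more than $m$ apart. The probability that $I$ consists of signal times is $w^{|I|}$ if $I$ is separated, and zero otherwise. Averaging over the clock, the likelihood ratio of the data against $\vartheta=0$ is
$$
\sum_{I\text{ separated}}\big(\vartheta/\sqrt T\big)^{|I|}\prod_{t\in I}f_t\zeta_t .
$$

The same sum over all $I$ is the likelihood ratio of a simpler experiment, in which $\xi_t$ has conditional mean $\alpha\xi_{t-1}+\vartheta f_t/\sqrt T$ for every $t\ge m+2$. Put $y=H^2/((1-\alpha^2)T)$. By orthogonality, the squared $L^2$ distance between the two ratios is at most
$$
\sum_{I\text{ not separated}}y^{|I|}\le Tm\,y^2(1+y)^T=O(m/T).
$$
So the total variation distance between the experiments tends to zero, uniformly for $|\vartheta|\le H$.

**Completing the bound.** The simpler experiment has Fisher information at most
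$$
\mathcal I=(1+o(1))\,\frac{\gamma}{b^2(1-\alpha^2)}.
$$
The van Trees inequality with the squared-cosine prior on $[-H,H]$ states that every estimate of $\vartheta$ has Bayes squared error at least $(\mathcal I+\pi^2/H^2)^{-1}$ (Gill & Levit, 1995). Estimates may be clipped to $[-H,H]$, which makes the loss bounded. The bound therefore transfers to the POMDPs with an error of $o(1)$.

Multiply by the square of the slope in (12), and let $T\to\infty$ and then $H\to\infty$. This gives
$$
\liminf_{T\to\infty}\ \frac{T}{\binom mk}\ \inf_{\hat c}\sup\mathbf E(\hat c-c_k)^2\ \ge\ (1-\delta)\,\bar r^2\,\frac{1+\alpha}{1-\alpha}=(1-\delta)^2\sigma^2 .
$$
Since $\binom mk\sim(1-\delta)^k(\frac12\tau\ln T)^k/k!$, letting $\delta\to0$ completes the proof. ∎
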